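# How Much of the Individual May the Agent See? A Threshold in the Runtime of a Hill Climber Adjusted with Q-learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Random Mutation Hill Climber on OneMax of size $N$, where a greedy Q-learning agent chooses between the target function and an obstructive function that counts zeros. The runtime is known to be $\Theta(N\log N)$ when the state of the agent is the target fitness. We let the state be the first $m=\lfloor\beta N\rfloor$ bits of the individual, for a constant $\beta$. The individual and the Q-values start at zero, and the update is either that of Buzdalov, Buzdalova and Shalyto or the standard one with discount factor at most $1/2$. There is a threshold at half of the bits. The expected runtime is asymptotic to $\frac{1-\beta}{1-2\beta}N\ln N$ for $0<\beta<1/2$, despite the exponential number of states, and to $\frac12\Gamma(3/4)^2N^{3/2}$ for $\beta=1/2$. For $1/2<\beta<1$ it is $\Theta\big(2^N/(N^\beta\binom Nm)\big)$. For $\beta=1$ it lies between $2^{N-o(N)}$ and $O(2^N/N)$.**

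## I. Introduction

In the EA + RL method [2], reinforcement learning (RL) decides which of several fitness functions an evolutionary algorithm (EA) uses for selection. Buzdalov, Buzdalova and Shalyto [1] proved that a hill climber controlled in this way solves OneMax in $\Theta(N\log N)$ evaluations, even when the number of zeros is offered as an auxiliary function.

Their agent observes the number of one-bits, which is a perfect summary of the individual for this problem. A user who knows no such summary may give the agent raw features instead. We ask how many bits of the individual this agent can be shown before it stops being efficient.

The answer is one half of them. We determine the order of the runtime for every constant fraction strictly between zero and one. For fractions up to one half we also find the leading constant.

## II. Previous Results and Motivation

### A. EA + RL Method

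In each iteration the agent observes a *state* and picks a fitness function. The EA uses that function for one selection step. The agent is rewarded with the resulting change of the *target* function. A tabular agent keeps separate estimates for every state, so nothing tells it what to do in a state it has not seen.

### B. Previous Results

The analysis in [1] was extended to the (1+1) EA [3] and to $\varepsilon$-greedy exploration [4]. More recently, a modified reward was analyzed on Jump functions [5]. The runtime analyses of EA + RL known to us use either a single state or states determined by the target fitness.

The closest works on the choice of states are the following.

- Buzdalov and Buzdalova [6] showed that a smaller state space can speed up EA + RL on LeadingOnes. Petrova and Buzdalova [7] compared a single state with fitness states experimentally.
- Covini, Antipov and Doerr [8] computed optimal mutation strengths for richer states, up to the whole bit string, and proposed these settings as benchmarks for learning agents.
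- Ayesta et al. [9] showed that Q-learning can be unstable in infinite state spaces because of the policy it applies at first visits. A related effect causes our exponential lower bounds.

### C. Motivation

The Learning Lemma of [1] allows one mistake per state. With $m$ observed bits, this bounds the number of mistakes only by $2^m$. That bound misses an effect of the hidden bits: a mutation of a hidden bit teaches the agent *without changing its state*. We determine when these lessons come often enough. To our knowledge, no tight runtime bound for EA + RL with exponentially many states was known.

## III. Model Problem and Algorithm

### A. Modified OneMax Problem

As in [1], individuals are strings of $N$ bits. The target function $f_1$ counts ones, and the obstructive function $f_0$ counts zeros.

### B. RMHC + Q-learning with Observed Bits

Algorithm 1 is the Random Mutation Hill Climber (RMHC) with Q-learning from [1], with a new definition of the state. The first $m$ bits are *observed* and the others are *hidden*.

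**Algorithm 1**

```
X ← string of N zeros;  Q(s, f) ← 0 for all s and f
while f1(X) < N do
    s ← first m bits of X
    choose f ∈ {f0, f1} with largest Q(s, f), breaking ties uniformly
    X' ← X with one uniformly random bit flipped
    r ← 0
    if f(X') ≥ f(X) then  r ← f1(X') − f1(X);  X ← X'
    s' ← first m bits of X
    update Q(s, f)
end while
```

Let $\alpha,\gamma\in(0,1)$. The update printed in [1] is
$$Q(s,f)\leftarrow(1-\alpha)Q(s,f)+\alpha\big(\gamma r+\max_g Q(s,g)\big),\tag{1}$$
and the standard one is
$$Q(s,f)\leftarrow(1-\alpha)Q(s,f)+\alpha\big(r+\gamma\max_g Q(s',g)\big).\tag{2}$$
Throughout, the algorithm uses either rule (1), or rule (2) with $\gamma\le1/2$. The runtime $T$ is the number of iterations. We write $H$ for the binary entropy.

## IV. Main Result

**Theorem 1.** *Fix $\beta\in(0,1)$ and let $m=\lfloor\beta N\rfloor$. Algorithm 1 with rule (1), or with rule (2) and $\gamma\le1/2$, satisfies*
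$$E[T]=\begin{cases}(1+o(1))\,\dfrac{1-\beta}{1-2\beta}\,N\ln N,&\beta<1/2,\\[3mm] (1+o(1))\,\dfrac{\Gamma(3/4)^2}{2}\,N^{3/2},&\beta=1/2,\\[3mm] \Theta\!\left(\dfrac{2^N}{N^{\beta}\binom Nm}\right)=\Theta\big(N^{1/2-\beta}\,2^{(1-H(\beta))N}\big),&\beta>1/2.\end{cases}$$

*Proof:* We first adapt the Learning Lemma and describe the states as a self-interacting walk. Counting its level crossings reduces the problem to counting repeated visits. Immediate returns give the upper bounds. For the lower bounds we show that all other returns are negligible, even in an exponentially long run. The last subsection solves the resulting recurrences.

### A. Learning Lemma

Call a state *trained* once a mutation has been accepted in an iteration that started in it.

**Lemma 1.** *In an untrained state each function is chosen with probability $1/2$. In a trained state $f_1$ is always chosen.*

*Proof:* The argument follows [1]. Rejected mutations leave both entries of an untrained state at zero. The reward of $f_1$ is never negative, and an accepted mutation has reward $+1$ under $f_1$ and $-1$ under $f_0$.

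For a greedy choice, rule (1) adds $\alpha\gamma r$ to the chosen entry, and the claim follows.

Under rule (2), induction shows that all entries stay below $2$ and that $Q(s,f_1)\ge0$ for all $s$. Training by $f_0$ gives $Q(s,f_0)<\alpha(-1+2\gamma)\le0$. Training by $f_1$ gives $Q(s,f_1)>0=Q(s,f_0)$, and $Q(s,f_1)$ stays positive. In both cases $f_0$ is never chosen in $s$ again. ■

In particular, $f_1$ decreases at most $2^m$ times, so all expectations below are finite.

### B. Walk of the States

Identify a state with the set of its observed zero positions, and call the size of this set its *level*. Let $Y_0=\{1,\dots,m\},Y_1,\dots$ be the sequence of states, recorded at each change of state. A step of this walk is a *loss* if it adds an element and a *gain* if it deletes one. Put
$$q_j=\frac{m-j}{N},\qquad \rho_j=\frac{q_j}{1-q_j}.$$

Each mutation is accepted by exactly one of $f_0$ and $f_1$. So in an untrained state an iteration accepts with probability $1/2$, and the first accepted flip is uniform among the $N$ bits. If that bit is hidden, the state is trained before it is left. Hence at level $j\ge1$:

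- a *first visit* to a state ends in a loss with probability $q_j$, and in a gain otherwise;
- a *repeated visit* always ends in a gain;
- given the direction, the added or deleted element is uniform.

In particular, whatever the past,
$$\text{a given element is added with probability}\le 1/N\text{ and deleted with probability}\le 1/j.\tag{3}$$

The walk is a relative of the excited random walk [10]. We count its crossings backwards from the goal, as is usual for one-dimensional walks [11].

For $j\ge1$, let $V_j$, $R_j$, $D_j$ and $U_j$ be the expected numbers of visits, repeated visits, losses and gains at level $j$. Steps are counted at the level they leave. Let $D_0\le1$ be the expected number of losses from $\emptyset$. Then
$$V_j=D_j+U_j,\qquad D_j=q_j(V_j-R_j),\qquad U_j=1+D_{j-1}.\tag{4}$$
The first two identities give
$$D_j=\rho_j(U_j-R_j),\qquad V_j\le U_j/(1-q_j).\tag{5}$$

A repeated visit lasts $N/j$ iterations on average, and a first visit lasts $2+(N-m)/j=1+(1-q_j)N/j$. Therefore
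$$E[T]=T_0+\sum_{j=1}^m(V_j-R_j)+\sum_{j=1}^m\frac Nj(1+D_{j-1}),\tag{6}$$
where $T_0$ is the expected number of iterations in the state $\emptyset$. Once the algorithm is in $\emptyset$ and this state is trained, it runs as plain RMHC. Thus $T_0=O(N\log N)$.

A loss from level $j$ is undone by the next step with probability at least $(1-q_{j+1})/(j+1)$. So $R_j\ge(1-q_j)D_j/(j+1)$. With $e_j=j^{-2}+N^{-1}$, equation (5) yields
$$D_j\le\frac{\rho_j(1+D_{j-1})}{1+q_j/(j+1)}=\rho_j\,e^{-\beta/j+O(e_j)}(1+D_{j-1}).\tag{7}$$
Everything so far also holds for $\beta=1$. The next two subsections prove a converse of (7) for $\beta<1$.

### C. Comparison with a Markov Chain

In this subsection and the next, walks end when they first reach $\emptyset$. The *memoryless walk* treats every visit as a first visit. Its level is a Markov chain, whose kernel on the positive levels we denote by $P$. The quantity $m-\text{level}$ is the Ehrenfest chain with $N$ balls, stopped at $m$. Facts about this chain, and the coupling method used next, can be found in [12].

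**Lemma 2.** *For each $\eta>0$ there is an integer $K$ such that the following holds for large $N$ and all $m\le N$. From any start, the memoryless walk is at a given state $z$ of level $k\ge1$ after $KN$ steps with probability at most*
$$2^{(\eta-1)N}\binom N{m-k}\Big/\binom mk=2^{(\eta-1)N}\binom Nm\Big/\binom{N-m+k}{k}.$$

*Proof:* The Ehrenfest chain is the number of ones of simple random walk on $\{0,1\}^N$. The $KN$-step probabilities of that walk are at most
$$2^{-N}\sum_l\binom Nl|1-2l/N|^{KN}\le2^{1-N}(1+e^{-2K})^N.$$
Multiplying by $\binom N{m-k}$ bounds the probability of ending at level $k$.

Now fix the sequence of levels. Run a copy $Y'$ with the same levels from a uniformly random set, so that $Y'$ is always uniform on its level. At each step, take a permutation $g$ that exchanges $Y\setminus Y'$ with $Y'\setminus Y$ and fixes all other positions. When $Y$ flips position $b$, let $Y'$ flip $g(b)$.

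Then $d=|Y\setminus Y'|$ never grows, and it decreases with probability at least $d/N$. For fixed $\xi\in(0,1/4)$ and large $K$, the final $d$ exceeds $\xi N$ with probability at most $\Pr[\mathrm{Bin}(KN,\xi)\le N]\le2^{-N}$. Otherwise $Y=z$ forces $Y'$ to be within Hamming distance $2\xi N$ of $z$. So the conditional probability of $Y=z$ is at most $(1+2^{H(2\xi)N})/\binom mk$. Choose $\xi$ small and then $K$ large. ■

Put $w=1/(1-\beta)$ and $A=2w$. Let $G_i$ be the expected number of visits of the memoryless walk to level $i\ge1$, starting from level $m$. With $G_0=0$ we have $G_i=(1+q_{i-1}G_{i-1})/(1-q_i)$. Moreover,
$$G_i\le A^i,\qquad \sum_iG_iP^n(i,k)\le G_k,\qquad \sum_iG_i\le 2N^2\,2^N\Big/\binom Nm.\tag{8}$$
The first bound follows by induction, and the second from $G_k=\sum_tP^t(m,k)$. For the third, the Ehrenfest chain needs on average $\sum_{l\le k}\binom Nl/\binom{N-1}k$ steps to get from $k$ to $k+1$. This is at most $2N$ for $k<N/2$, and at most $2^{N+1}/\binom Nm$ for $N/2\le k<m$.

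We return to the real walk. Let $\lambda>0$ be a small constant and $J$ a large one, both chosen below. Let $B(x)$ be the Hamming ball of radius $2$ around $x$. A visited state $x$ is *crowded* once the walk has been in $B(x)$ more than $\lambda|x|$ times, counting from the first visit to $x$. Let $\tau$ be the first time at which one of the following holds:

1. the walk is at $\emptyset$;
2. it has made more than $\sqrt N$ visits to levels at most $J$;
3. some state of level at least $J$ is crowded.

We use four facts.

**(F1)** Given the past at any stopping time, the expected number of visits to level $i\ge1$ from that time on is at most $G_i$. Indeed, the gains from level $i$ exceed the losses from level $i-1$ by at most one, and a visit to level $i$ ends in a loss with probability at most $q_i$. The claim follows by induction on $i$.

**(F2)** A path in which at most $h$ steps start from repeated visits has at most $w^h$ times its memoryless probability. This holds because $1/(1-q_i)\le w$.

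**(F3)** Before $\tau$, a step from a level $i>J$ leads to an already visited state with probability at most $2\lambda$. To see this, let $x$ be the earliest visited neighbor of the current state. All visited neighbors lie in $B(x)$, and $x$ is not crowded. So there are at most $\lambda(i+1)$ of them, and (3) applies.

**(F4)** If each of $n$ steps has some property with conditional probability at most $p\le1$, then at least $h$ of them have it with probability at most $2^np^h$.

### D. Returns to a Visited State

**Lemma 3.** *There is $\lambda>0$, depending only on $\beta$, such that the following holds for every large enough constant $J$ and all large $N$. Let $\sigma\le\tau$ be a stopping time, and let $x$ be a state of level $j\ge J$ determined by the past at $\sigma$. Given this past, the probability that $Y_t\in B(x)$ for some $t\in[\sigma+j^2,\tau]$ is at most $j^{-2}$.*

*Proof:* We bound the expected number of such $t$ by examining the *window* of the $n\le j^2$ steps before $t$. Constants $L,\theta,\delta,\lambda$ will be chosen in this order, with $\lambda\le\theta\le1/5$. Then $J$ is taken large.

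*Case 1: $j\le\delta N$.* Let $K=4^L$ and $n=Kj$. The window starts at a level at most $(K+2)j$. By (F1) and (8), the expected number of such starting times is at most $A^{(K+3)j}$. We split the windows into three classes.

(i) *Elements of $x$ are added at least $\theta j$ times.* By (3) and (F4), this has probability at most $(2^K\delta^\theta)^j$ for each starting time.

The last state of a window contains at least $j-2$ elements of $x$. So every window outside class (i) *retains* some $S\subseteq x$ of size $\lceil(1-2\theta)j\rceil\ge j/2$, meaning that all its states contain $S$. There are at most $2^j$ choices of $S$.

(ii) *Some such $S$ is retained, and more than $j$ steps start from repeated visits.* Fix $S$. Call a step before $\tau$ special if it is one of the following:

- a step from a level above $J$ into a visited state;
- a gain from a level at most $j+1$ that retains $S$.

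The first kind has conditional probability at most $2\lambda$. The second has conditional probability at most $(j+1-|S|)/(j+1)\le3\theta$.

A step from a repeated visit at level at most $j+1$ is itself special. A step from a repeated visit at level at least $j+2$ follows a special step, unless it opens the window. These special steps are all distinct, so there are at least $j$ of them. By (F4), class (ii) has probability at most $(2^{K+1}\cdot5\theta)^j$ for each starting time.

(iii) *Some such $S$ is retained, and at most $j$ steps start from repeated visits.* By (F2) we may pass to the memoryless walk at the cost of a factor $w^j$. Given its levels, that walk retains $S$ with probability at most $\exp(-\frac j2\sum 1/i)$. The sum runs over the gains in the window, and $i$ is the level that the gain leaves.

For $2\le l\le L$, consider the block of steps between times $t-4^lj$ and $t-4^{l-1}j$. It has $3\cdot4^{l-1}j$ steps and ends at a level at most $2\cdot4^{l-1}j$. Hence it contains at least $4^{l-1}j/2$ gains. All its levels are at most $2\cdot4^lj$, so it contributes at least $1/16$ to the sum. By (F1) and (8), the expected number of windows in class (iii) is at most
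$$(2w)^je^{-(L-1)j/32}\sum_{|k-j|\le2}\sum_iG_iP^n(i,k)\le5A^{2j+2}e^{-(L-1)j/32}.$$

Choose $L$ so that this is at most $3^{-j}$. Then choose $\theta$, and then $\delta$, so that classes (ii) and (i) also have expected size at most $3^{-j}$. The total is at most $3^{1-j}\le j^{-2}$.

*Case 2: $j>\delta N$.* Let $\eta=\min(\delta,1-\beta)/5$. Now take $K$ from Lemma 2, and put $n=KN$ and $h=\lfloor\eta N/\log_2A\rfloor$.

Suppose that more than $h$ steps of a window start from repeated visits. Then at least $h-\sqrt N$ of its steps go from a level above $J$ into a visited state. By (F3) and (F4), this has probability at most $2^{KN}(2\lambda)^{h-\sqrt N}$, which is at most $4^{-N}$ for small $\lambda$. By (F1) and (8), the expected number of such windows is $2^{-\Omega(N)}$.

Every $z\in B(x)$ has a level $k\ge\delta N-2$, so
$$\binom{N-m+k}k\ge2^{\min(k,N-m)}\ge2^{4\eta N}.$$
By (F1), (8), (F2) and Lemma 2, the expected number of the remaining windows that end in $z$ is at most
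$$\frac{2N^22^N}{\binom Nm}\cdot2^{\eta N}\cdot2^{(\eta-1)N}\binom Nm2^{-4\eta N}=2N^22^{-2\eta N}.$$
Summing over the $O(N^2)$ states $z$ completes the proof. ■

**Lemma 4.** *In the setting of Lemma 3, the following hold with absolute implied constants.*

*(a) If $Y_\sigma$ is at distance $2$ from $x$, the walk reaches $x$ by time $\tau$ with probability $O(j^{-2})$.*

*(b) If $\sigma$ is the first visit to $x$, then $x$ becomes crowded by time $\tau$ with probability at most $O(1/j)^{\lfloor\lambda j/3\rfloor}$.*

*Proof:* Let $d_t$ be the distance from $Y_t$ to $x$, and put $u=6/(j-12)$. While $d_t\le6$, the distance decreases with probability at most $6/(j-6)$ by (3), and it increases otherwise. So $u^{d_t}$ does not grow in expectation. When $d_t\ge7$, it grows by at most $u^6$.

Apply optional stopping over $j^2$ steps. Within these steps the walk gets from distance $2$ to distance $0$ with probability at most $u^2+j^2u^6=O(j^{-2})$. It gets from distance $3$ to distance $2$ with probability at most $u+j^2u^4=O(1/j)$. By Lemma 3, later times add at most $j^{-2}$ to each probability. This proves (a).

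Consider any visit to $B(x)$. With probability $1-O(1/j)$ the walk, for as long as it runs, moves straight to distance $3$ and never re-enters $B(x)$. It then makes at most two more visits to $B(x)$. Applying this at every third visit gives (b). ■

Let $a=\Pr[Y_\tau=\emptyset]$. Markov's inequality, (F1), (8) and Lemma 4(b) give
$$1-a\le\frac{JA^J}{\sqrt N}+\sum_{j\ge J}A^j\,O(1/j)^{\lfloor\lambda j/3\rfloor}.$$
The series converges. So for every $\kappa\in(0,1/2]$ we can fix $J$ such that $a\ge1-\kappa$ for all large $N$.

Define $\tilde V_j,\tilde R_j,\tilde D_j,\tilde U_j$ as before, but count only visits at times $t<\tau$ and the steps that end them. Equation (5) holds for these quantities, and
$$a+\tilde D_{j-1}\le\tilde U_j\le1+\tilde D_{j-1}.$$
It follows that $\tilde V_j$ and $\tilde V_{j+1}$ are both $O(\tilde U_j)$.

Let $j\ge J$, and charge each repeated visit at level $j$ to the preceding visit to the same state. There are three kinds of return.

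- A return after more than two steps has probability $O(j^{-2})$ by Lemma 4(a).
- A gain is undone at once with probability at most $1/N$.
- A loss is undone at once with probability $(1-q_{j+1})/(j+1)$ if it leads to a first visit, and $1/(j+1)$ otherwise.

Consequently $\tilde R_j=O(\tilde V_j/j)$ for all $j\ge J$. More precisely,
$$\tilde R_j\le\frac{(1-q_{j+1})\tilde D_j+\tilde R_{j+1}}{j+1}+O(e_j)\tilde V_j\le\frac{1-\beta}{j}\tilde D_j+O(e_j)\tilde U_j.$$
Insert this into (5) and use $(1-\beta)\rho_j\le\beta$. This gives the converse of (7):
$$\tilde D_j\ge\rho_j\,e^{-\beta/j-O(e_j)}(a+\tilde D_{j-1})\qquad(j\ge J).\tag{9}$$
The implied constant depends only on $\beta$.

### E. Runtime Analysis

Put
$$\pi_j=\prod_{i=1}^j\rho_i=\binom{N-1}{m-1-j}\Big/\binom{N-1}{m-1},\qquad W(k,j)=\frac{\pi_j}{\pi_{k-1}}\Big(\frac kj\Big)^{\beta}.$$
Iterating (7) and (9), and using $\tilde D_j\le D_j$, we obtain
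$$(1-\kappa)\sum_{k=J}^jW(k,j)\,e^{-O(1/k+j/N)}\le D_j\le\sum_{k=1}^jW(k,j)\,e^{O(1/k+j/N)}.\tag{10}$$
Here $\kappa>0$ is arbitrarily small, and $J$ depends only on $\kappa$ and $\beta$.

**Case $\beta<1/2$.** Let $\rho=\beta/(1-\beta)<1$. From $D_j\le\rho(1+D_{j-1})$ we get $1+D_j\le1/(1-\rho)+\rho^j$. For fixed $l\ge1$, the term $k=j-l+1$ in (10) tends to $\rho^l$, uniformly over $\ln N\le j\le N/\ln N$. So $1+D_j\to1/(1-\rho)$ uniformly in this range. The last sum in (6) is therefore
$$(1+o(1))\frac{N\ln N}{1-\rho}=(1+o(1))\frac{1-\beta}{1-2\beta}N\ln N.$$
Also $V_j=O(1)$, so the other sum in (6) is $O(N)$.

It remains to bound $T_0$. Let $Z$ be the current number of hidden zeros and $j$ the current level. For $j\ge1$, an iteration with $f_1$ changes $Z/(j+1)$ in expectation by
$$-\frac ZN\cdot\frac1{j+1}+\frac jN\Big(\frac Zj-\frac Z{j+1}\Big)=0.$$
For $j=0$ the change is nonpositive. An iteration with $f_0$ increases this ratio by at most $1/(j+1)$, and only when it trains a state.

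Stop when the algorithm is first in the trained state $\emptyset$, or terminates. At that moment
$$E[Z]\le \frac N{m+1}+1+\sum_{j\ge1}\frac{V_j}{j+1}=O(\log N).$$
From there RMHC needs at most $N(1+\ln(1+Z))$ iterations on average. Jensen's inequality gives $T_0=O(N\log\log N)$.

**Case $\beta=1/2$.** Here $\rho_i\le e^{-4i/N}$, so $W(k,j)\le e^{-2j(j-k+1)/N}$. Hence $D_j=O(\min(j,N/j))$ for $j\ge1$. The first two terms of (6) are thus $O(N\log N)$. For any constant $M\ge1$, the levels outside $[\sqrt N/M,M\sqrt N]$ contribute $O(N^{3/2}/M)$ to the last term.

For $i\le M\sqrt N$ we have $\ln\rho_i=-4i/N+O(1/N)$. So (10) gives, uniformly for $j=v\sqrt N$ with $1/M\le v\le M$,
$$\frac{D_j}{j}\to\int_0^1\sqrt y\,e^{-2v^2(1-y^2)}\,dy.$$
Summing over $j$ and letting $M\to\infty$, we get
$$\frac{E[T]}{N^{3/2}}\to\int_0^\infty\!\!\int_0^1\sqrt y\,e^{-2v^2(1-y^2)}\,dy\,dv=\sqrt{\frac\pi8}\int_0^1\frac{\sqrt y\,dy}{\sqrt{1-y^2}}=\frac{\pi\,\Gamma(3/4)}{\sqrt2\,\Gamma(1/4)}.$$
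Since $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$, this equals $\Gamma(3/4)^2/2\approx0.751$.

**Case $\beta>1/2$.** Let $j_1=\lfloor\frac32(\beta-\frac12)N\rfloor$. The sequence $\ln\pi_k$ is concave, with $\pi_0=1$ and $\pi_{j_1}=e^{\Omega(N)}$. Hence $\pi_k\ge e^{\Omega(k)}$ for $k\le j_1$, and $\sum_{k\le j_1}k^\beta/\pi_{k-1}=O(1)$.

By (10), $D_j=O(\pi_jj^{-\beta})$ for $1\le j\le j_1$. The single term $k=J$ gives a matching lower bound for $j\ge J$. For $j>j_1$, the ratios $\rho_j$ are at most a constant smaller than one, so $D_j=O(\pi_{j_1})$.

The $\pi_j$ are proportional to binomial probabilities, with peak at $j=2j_1/3+O(1)$. Their sum is $\Theta(2^N/\binom Nm)$. The indices $j\le j_1/3$ and $j\ge j_1$ carry an exponentially small fraction of this sum, and all other indices are $\Theta(N)$. Substituting into (6) and using $V_j\le wU_j$ gives
$$E[T]=\Theta\Big(N^{-\beta}\,2^N\Big/\binom Nm\Big).$$
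The second form in the theorem follows from Stirling's formula. ■

## V. On the Computation Time under Full Observation

For $m=N$ the constant $w$ is no longer available, and our bounds do not match.

**Theorem 2.** *For $m=N$, Algorithm 1 with rule (1), or with rule (2) and $\gamma\le1/2$, satisfies $2^{N-o(N)}\le E[T]=O(2^N/N)$.*

*Proof:* The upper bound in (10) uses only (7), so it holds with $\beta=1$ and $\pi_j=\binom{N-1}j$. It gives $D_j=O(\pi_j/j)$ for $1\le j\le3N/4$. For larger $j$ we have $\rho_j\le1/3$, so $D_j=O(\pi_{\lfloor3N/4\rfloor})$. Since $V_j\le(N/j)U_j$, equation (6) gives $E[T]=O(2^N/N)$.

For the lower bound, fix $\eta\in(0,1/5)$ and $\delta\in(0,1/2)$ with $H(\delta)\le\eta$. Let $M=\lfloor2^{(1-5\eta)N}\rfloor$. Redefine $\tau$ as the first time at which $M$ steps have been made, the level is at most $\delta N$, or some state is crowded. Before $\tau$, fact (F2) holds with $w=1/\delta$, and (F3) holds for every step.

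Take $n=KN$ from Lemma 2 and $h=\lfloor\eta N/\log_2w\rfloor$. Choose $\lambda$ so that $2^n(2\lambda)^h\le4^{-N}$. By (F2)–(F4), a set of paths of a fixed length at most $n$, followed before $\tau$, has probability at most $2^{\eta N}$ times its memoryless probability, plus $4^{-N}$.

Now apply Lemma 2 and sum over at most $M$ windows. Given the past at a stopping time $\sigma$, a fixed nonempty state is visited during $[\sigma+n,\tau]$ with probability at most $2^{1-3\eta N}$. We use this to rule out early stopping.

- The conclusion of Lemma 3 holds for all levels above $\delta N$, and hence so does Lemma 4(b). Some state therefore becomes crowded with probability at most $2^NN^{-\Omega(N)}=o(1)$.
- Level $\lfloor\delta N\rfloor$ has at most $2^{\eta N}$ states, so it is reached during $[n,\tau]$ with probability $o(1)$.
- The memoryless walk is simple random walk on the cube. Its number of ones is stochastically dominated by that of a walk started uniformly among the strings of even weight. So at a given time $t<n$, the real walk is stopped at level $\lfloor\delta N\rfloor$ with probability at most $2^{\eta N}2^{1+(\eta-1)N}+4^{-N}$. The sum over $t<n$ is $o(1)$.

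Thus $T\ge\tau=M$ with probability $1-o(1)$. Since $\eta$ was arbitrarily small, the lower bound follows. ■

## VI. Conclusion

On the modified OneMax problem, the size of the Q-table says little about the cost of learning. If the agent sees a constant fraction of the bits below one half, the hidden bits train it quickly enough to keep the runtime at $\Theta(N\log N)$. At one half the runtime is $\Theta(N^{3/2})$, and for larger constant fractions it is exponential. For $1/2<\beta<1$, remembering states after leaving them saves only a factor of order $N^\beta$, which comes from losses that are undone at once.

Several questions remain open. One is the exact order of the runtime under full observation. Another is rule (2) with $\gamma>1/2$, where our proof of Lemma 1 does not apply. It would also be interesting to analyze states that combine the target fitness with some raw bits.
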